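\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The price of continuity for clustering time series\\ under the Fr\'echet distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of time series can be summarized by a curve with $\ell$ vertices that
minimizes the maximum or the sum of the Fr\'echet distances to the input. We ask
how good such a center can be if it has to depend continuously on the
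measurements. For a single time series, continuity is free: an exactly optimal
simplification can be chosen $2$-Lipschitz, and the constant $2$ is best
possible. For $n\ge2$ time series, the best approximation factor of a continuous
rule that ignores the order of its inputs is $\Theta(\ell)$, under either
objective. If the rule may use the order, the best factor for the sum is
$\Theta(\min\{n,\ell\})$, and the best of $r$ continuous candidates still loses
$\Omega(\min\{n,\ell\}/r)$. We also determine the optimal factor for matching two
curves with $m$ vertices continuously: it is the largest odd integer not
exceeding $m$. The upper bounds for centers take near-linear time. The lower
bounds are topological and hold regardless of running time.

Keywords: time series, clustering, Fr\'echet distance, curve simplification,
stability, topological lower bounds.
\end{abstract}

\section{Introduction}

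A time series records how some quantity develops: the load on a power line, the
pulse of a patient, the level of a river. Collections of such records are often
summarized by a representative series, which is then shown to a person or passed
on to another program. Since measurements are never exact, one would like a
slight change of the data to cause only a slight change of the summary.

Driemel, Krivo\v{s}ija and Sohler~\cite{dks} gave this summarization task a
rigorous form. They view a time series as a polygonal curve on the real line and
compare curves by the Fr\'echet distance, which is the largest difference in
value that remains after the best alignment of the time axes. Their
$(k,\ell)$-center and $(k,\ell)$-median problems ask for $k$ curves with $\ell$
vertices each that minimize the maximum, respectively the sum, of the distances
from the input curves to their nearest centers. They obtain
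$(1+\eps)$-approximations with the help of \emph{signatures}, which keep the
large oscillations of a curve and discard the small ones. Signatures are not
stable. For $x$ and $y$ close to $1$, the four-vertex signature of the curve
\[ 0,\ 10+x,\ 10-x,\ 20+y,\ 20-y,\ 30 \]
keeps the first zigzag if $x>y$ and the second if $x<y$, so it jumps at $x=y$.

Are such jumps a feature of the method or of the problem? For points in a normed
space they are easy to avoid, since the arithmetic mean is continuous and is a
$2$-approximation to both the $1$-center and the $1$-median. We ask whether time
series have anything comparable: \emph{what is the best approximation factor of a
center that is a continuous function of the measurements?} The answer limits
every method whose output is continuous by construction, such as resampling
followed by averaging, a fixed number of gradient steps on a smoothed objective,
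or a neural network with continuous activations.

\paragraph{Our results}
We answer the question for one center, up to constant factors. Call a rule
\emph{anonymous} if its output does not depend on the order of the $n$ input
curves. The best factors of continuous rules are as follows, for every $n\ge2$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & anonymous rules & all rules\\
\hline
$(1,\ell)$-center & $\Theta(\ell)$ & at most $3$\\
$(1,\ell)$-median & $\Theta(\ell)$ & $\Theta(\min\{n,\ell\})$\\
\hline
\end{tabular}
\end{center}
The upper bounds are attained by Lipschitz rules that run in near-linear time
(Theorems~\ref{thm:mean} and~\ref{thm:dictator}). The lower bounds hold even if
the inputs have only $\ell$ vertices and the output may have arbitrarily many
(Theorems~\ref{thm:anon} and~\ref{thm:pieces}), and they extend to every $k$. A
few case distinctions do not help: choosing the best of $r$ continuous candidates
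for the median loses a factor $\Omega(\min\{n,\ell\}/r)$. This is tight for all
$r\le n$ if $n\le\ell$, and for all $n$ if $r$ is constant. We leave the
remaining range of this trade-off open.

Computing a center involves simplifying curves and aligning them, and we
determine the exact price of continuity for each of the two tasks. An
\emph{optimal} simplification can be chosen $2$-Lipschitz, and no smaller
constant is possible for $\ell\ge4$ (Theorem~\ref{thm:simp}). In contrast, the
infimum of the factors of continuous matchings between curves with $m$ vertices
is $m$ for odd $m$ and $m-1$ for even $m$ (Theorem~\ref{thm:match}).

\paragraph{Challenge and ideas}
Two natural routes to a lower bound do not lead far.
\begin{compactenum}[(A)]
\item A tie between optimal solutions need not force a jump. In the example
above, one zigzag can fade out before the other fades in, without any loss.
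\item The hardness results of~\cite{dks} come from an embedding of bounded
subsets of $\ell_\infty^d$. On those instances the coordinatewise mean is a
continuous $2$-approximation.
\end{compactenum}
We use a different feature of the metric space. Consider a comb whose teeth have
heights $1,2,\dots,N,\dots,2,1$. Let the teeth travel to the right under this
fixed envelope, so that new teeth grow on the left and old ones vanish on the
right. After one step the comb looks as it did before. The motion is thus a closed
loop in the space of time series. The loop has diameter at most $1/2$, but it
cannot be contracted within distance $N/7$ of the comb. To show this we give every
nearby curve, however complex, a \emph{phase} on the circle
(Lemma~\ref{lem:phase}). A good continuous center would then average points of a
circle, which is impossible. For $r$ candidates we place $r$ combs in a row and
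use Brouwer's theorem to find one input on which, for every $a$, the $a$th
candidate fails.

\paragraph{Related Work}
The problems of~\cite{dks} have been studied further with regard to
approximation~\cite{bdg,bdr,ch} and computational hardness~\cite{bdg,bds}. We know
of no earlier bounds on the quality of continuous centers or continuous matchings
under the Fr\'echet distance.

For points in the plane, Durocher and Kirkpatrick~\cite{dk1,dk2} study the
trade-off between quality and stability of centers and medians. Meulemans,
Speckmann, Verbeek and Wulms~\cite{msvw} give a general framework. Our price of
continuity is their \emph{topological stability ratio}, restricted to algorithms
that keep no history. Meulemans, Verbeek and Wulms~\cite{mvw} show that such
stateless algorithms cannot continuously approximate certain shape descriptors,
whose output is a direction. In our setting neither input nor output contains an
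angle, and the space of all time series is contractible. The task is to find a
circle that matters at the right scale. Our lower bounds do not concern algorithms
with history or with random bits.

The topological arguments that we apply to this circle have classical sources.
That the circle carries no continuous symmetric mean goes back to
Aumann~\cite{aumann} and Eckmann~\cite{eckmann}, and it is the basis of
Chichilnisky's impossibility theorem in social choice~\cite{chi}. Contracting a
loop one argument at a time is familiar from the study of continuous majority
operations~\cite{vmvv}. Bounding the number of branches of an algorithm by
topology is an idea of Smale~\cite{smale}. We discuss earlier work on
simplification in Section~\ref{sec:simp}.

\section{Preliminaries}

A vector $w\in\R^m$ defines a \emph{curve} $[0,1]\to\R$ with \emph{vertices}
$w_1,\dots,w_m$ by linear interpolation at equally spaced times. A \emph{matching}
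is an increasing homeomorphism $f$ of $[0,1]$. Its \emph{cost} for two curves
$\tau,\pi$ is $\max_t|\tau(f(t))-\pi(t)|$, and the \emph{Fr\'echet distance}
$d_F(\tau,\pi)$ is the infimum of these costs. Following~\cite{dks}, we identify
curves at distance zero, write $\Delta$ for the resulting metric space, and write
$\Delta_\ell$ for the subspace of curves with at most $\ell$ vertices. Every
continuous piecewise linear function represents an element of $\Delta$. We assume
$\ell,m\ge2$, write $(y)_+=\max\{y,0\}$, and make no general position assumption.

A \emph{refinement} of a vector is obtained by repeatedly inserting, between two
consecutive entries, a value that lies weakly between them. It represents the same
element of $\Delta$.

\begin{observation}\label{obs:refine}
For $w,w'\in\R^m$ we have $d_F(w,w')\le\|w-w'\|_\infty$. Conversely, two curves at
distance less than $\eta$ have refinements $w,w'$ of equal length with
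$\|w-w'\|_\infty<\eta$.
\end{observation}

For the converse, insert into each curve the points that are matched to the
vertices of the other. We also use that the distance between two concatenations
is at most the largest distance between corresponding parts. A sequence of numbers
\emph{alternates} if its consecutive differences are nonzero and alternate in sign.

\begin{observation}\label{obs:alt}
A curve whose values at times $t_1<\dots<t_p$ alternate has at least $p$ vertices.
\end{observation}

Indeed, each interval $(t_i,t_{i+1})$ meets an edge of the corresponding
direction, and the indices of these $p-1$ edges strictly increase.

\subsection{Problem statement}

For $P=(\tau_1,\dots,\tau_n)$ and $c\in\Delta$, the \emph{$(1,\ell)$-center} and
\emph{$(1,\ell)$-median} problems have the objectives
\[ \cost_\infty(P,c)=\max_i d_F(\tau_i,c),\qquad \cost_1(P,c)=\sum_i d_F(\tau_i,c), \]
and the optimal values $\opt^{(p)}_\ell(P)=\inf_{c\in\Delta_\ell}\cost_p(P,c)$ for
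$p\in\{\infty,1\}$.

\begin{definition}
A \emph{continuous rule} is a continuous map $\mu:(\R^m)^n\to\Delta$. It has
\emph{factor} $\alpha$ if $\cost_p(P,\mu(P))\le\alpha\opt^{(p)}_\ell(P)$ for all
$P$. It is \emph{anonymous} if it is invariant under permutations of its $n$
arguments.

A \emph{rule with $r$ pieces} consists of open sets $O_1,\dots,O_r\subseteq(\R^m)^n$
and continuous maps $\mu_a:O_a\to\Delta$. It has factor $\alpha$ if for every $P$
there is an $a$ with $P\in O_a$ and $\cost_p(P,\mu_a(P))\le\alpha\opt^{(p)}_\ell(P)$.
\end{definition}

A list of $r$ continuous candidates is a rule with $r$ pieces. So is a computation
tree with $r$ leaves that uses comparisons and the four arithmetic operations,
since each leaf evaluates a rational function. The definition is deliberately
permissive. A rule may treat two vectors that represent the same curve
differently, and its output need not lie in $\Delta_\ell$. The rules that we
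construct use neither freedom and work for all $m$.

\section{On stable simplification of time series}\label{sec:simp}

Let $e_\ell(\tau)=\inf_{\pi\in\Delta_\ell}d_F(\tau,\pi)$. A curve of $\Delta_\ell$
that attains this value is a \emph{minimum-error $\ell$-simplification} of $\tau$.
Signatures approximate the error within a factor of $2$~\cite{dks}.

We use a point that follows the curve on a leash of length $\delta$ and moves only
when it is pulled. This is the play operator of hysteresis theory, whose Lipschitz
continuity is classical~\cite{kp}. A greedy walk of this kind also appears in
one-dimensional curve simplification~\cite{kklmw}. Closely related are the
truncated smoothings of van der Horst et al.~\cite{hkos}, which do not increase
Fr\'echet distances, and Ubhaya's Lipschitz selections of best uniform
approximations from nonconvex classes such as the quasi-convex
functions~\cite{ubhaya}. We need a version that is optimal for a prescribed number
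of vertices, endpoints included. A preliminary backward pass provides it.

\begin{algorithm}[h]
\caption{The leash curve $S_\delta(\tau)$}\label{alg:leash}
\KwData{curve $\tau=w_1,\dots,w_m$, parameter $\delta\ge0$}
\KwResult{curve $S_\delta(\tau)=z_1,\dots,z_m$}
Let $p_w(x)=\min\{\max\{x,w-\delta\},w+\delta\}$\;
Set $y_m=w_m$, and $y_i=p_{w_i}(y_{i+1})$ for $i=m-1,\dots,1$\;
Set $z_1=y_1$, and $z_i=p_{w_i}(z_{i-1})$ for $i=2,\dots,m$\;
\end{algorithm}

Both $y_i$ and $z_i$ are within $\delta$ of $w_i$. In particular
$d_F(\tau,S_\delta(\tau))\le\delta$.

\begin{lemma}\label{lem:leash:lip}
$d_F(S_\delta(\tau),S_{\delta'}(\tau'))\le d_F(\tau,\tau')+|\delta-\delta'|$.
\end{lemma}

\begin{proof}
We first check that refining the input only refines the output. Suppose that a
pass goes from an entry $w$ to an entry $w'\ge w$, and that we insert
$u\in[w,w']$. The current position $x$ is at most $w+\delta$. Hence
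$p_u(x)=\max\{x,u-\delta\}$ and $p_{w'}(p_u(x))=\max\{x,w'-\delta\}=p_{w'}(x)$,
and $p_u(x)$ lies between $x$ and $p_{w'}(x)$. The case $w'\le w$ is symmetric.

Let $\eta>d_F(\tau,\tau')$. By Observation~\ref{obs:refine} we may now assume that
the two vectors have equal length and differ by less than $\eta$ in each entry. A
minimum or maximum changes by no more than the largest change of its arguments. By
induction along the two passes, corresponding values $y_i$, and then corresponding
values $z_i$, differ by at most $\eta+|\delta-\delta'|$.
\end{proof}

\begin{lemma}\label{lem:leash:opt}
The following statements are equivalent:
\begin{compactenum}[(i)]
\item $S_\delta(\tau)\notin\Delta_\ell$;
\item some $\ell+1$ vertices of $\tau$, in their order, alternate with all
consecutive differences larger than $2\delta$ in absolute value;
\item $e_\ell(\tau)>\delta$.
\end{compactenum}
\end{lemma}

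\begin{proof}
Assume (i). Then the nonzero steps of $z_1,\dots,z_m$ form at least $\ell$ maximal
runs of equal sign. Let $i_h$ be the index reached by the last step of run $h$. We
have $w_{i_h}=z_{i_h}+\delta$ if the run ascends, and $w_{i_h}=z_{i_h}-\delta$ if
it descends. So $w_{i_1},\dots,w_{i_\ell}$ alternate with differences larger than
$2\delta$, and we need one more vertex in front of them.

By symmetry, let the first run ascend, and let its first step reach index $i$.
Then $y_i\ge w_i-\delta=z_i>z_1=y_1$. Let $j<i$ be the largest index with
$y_j\le y_1$. Since $y_j<y_{j+1}$, the backward pass was pulled down at $j$, so
$w_j=y_j-\delta\le z_1-\delta$. Thus $w_{i_1}-w_j>2\delta$, which proves (ii).

Assume (ii), and let $2\delta'>2\delta$ be the smallest of the differences. Any
curve at distance less than $\delta'$ from $\tau$ has $\ell+1$ alternating values.
By Observation~\ref{obs:alt}, $e_\ell(\tau)\ge\delta'$, which proves (iii).
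Finally, (iii) implies (i) because $d_F(\tau,S_\delta(\tau))\le\delta$.
\end{proof}

\begin{theorem}\label{thm:simp}
The curve $R_\ell(\tau)=S_{e_\ell(\tau)}(\tau)$ is a minimum-error
$\ell$-simplification of $\tau$. It can be computed in $O(m\log m)$ time for a
curve with $m$ vertices, and
\[ d_F(R_\ell(\tau),R_\ell(\tau'))\le2\,d_F(\tau,\tau')\qquad\text{for all }\tau,\tau'\in\Delta. \]
For $\ell\ge4$, no map $\Delta\to\Delta_\ell$ that fixes $\Delta_\ell$ pointwise
has a Lipschitz constant below $2$.
\end{theorem}

\begin{proof}
Optimality follows from Lemma~\ref{lem:leash:opt}. The function $e_\ell$ is the
distance to a set and hence $1$-Lipschitz, so the inequality follows from
Lemma~\ref{lem:leash:lip}. By Lemma~\ref{lem:leash:opt}, $e_\ell(\tau)$ is one of
the numbers $|w_i-w_j|/2$, and Algorithm~\ref{alg:leash} decides $e_\ell(\tau)\le\delta$
in linear time. After sorting the vertices, the difference $w_i-w_j$ of any given
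rank can be selected in $O(m)$ time~\cite{fj}. A binary search yields the running
time, as in Blank's algorithm for the discrete Fr\'echet distance~\cite{blank}.

For the last claim, let $u_1,\dots,u_{\ell-3}$ alternate between $0$ and $30$ and
end with $0$. Put
\[ \tau(x,y)=u_1,\dots,u_{\ell-3},\ 10+x,\ 10-x,\ 20+y,\ 20-y,\ 30. \]
After removal of redundant entries, $\tau(2,0)$ and $\tau(0,2)$ have $\ell$
alternating vertices and edges of length at least $4$. Both are within distance $1$
of $\tau(1,1)$. A Lipschitz constant below $2$ would give a curve
$\pi\in\Delta_\ell$ at distance less than $2$ from both. Let $t_1,\dots,t_\ell$ and
$t'_1,\dots,t'_\ell$ be the times on $\pi$ matched to their vertices. Then
$\pi(t_{\ell-1})<10$, whereas $\pi>16$ from time $t'_{\ell-2}$ on. Hence
$t_1<\dots<t_{\ell-1}<t'_{\ell-2}<t'_{\ell-1}$. The values at these $\ell+1$ times
alternate, which contradicts Observation~\ref{obs:alt}.
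\end{proof}

\section{Stable $(1,\ell)$-center and $(1,\ell)$-median}

To average curves we need a common time axis. Let $A(\tau):[0,1]\to\R$ be the
parametrization of $\tau$ with constant speed. It is piecewise linear, and it is
constant if $\tau$ has length zero.

\begin{algorithm}[h]
\caption{A stable center}\label{alg:mean}
\KwData{curves $P=(\tau_1,\dots,\tau_n)$, parameter $\ell$}
\KwResult{center $\mu(P)\in\Delta_\ell$}
Compute $\sigma_i=R_\ell(\tau_i)$ for each $i$ (Theorem~\ref{thm:simp})\;
Compute the pointwise mean $\bar\sigma=\frac1n\sum_iA(\sigma_i)$\;
Return $R_\ell(\bar\sigma)$\;
\end{algorithm}

The analysis starts from an elementary case of the fact that curves of bounded
total curvature that are close in Fr\'echet distance have similar
lengths~\cite{ce}.

\begin{lemma}\label{lem:arc}
For $\tau,\pi\in\Delta_\ell$ we have $\|A(\tau)-A(\pi)\|_\infty\le(2\ell-1)\,d_F(\tau,\pi)$.
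\end{lemma}

\begin{proof}
Let $\delta>d_F(\tau,\pi)$, and reparametrize so that $\|\tau-\pi\|_\infty\le\delta$.
Any time interval splits into at most $\ell-1$ parts on which $\tau$ is monotone.
On each part, $\tau$ is at most $2\delta$ longer than $\pi$. By symmetry, the
lengths of the two curves over any interval differ by at most $2(\ell-1)\delta$.

Fix $s\in[0,1]$ and a time $t$ at which $\tau$ has covered the fraction $s$ of its
length, so that $A(\tau)(s)=\tau(t)$. Let $a,b$ be the lengths of $\tau$ before and
after $t$, and let $a',b'$ be those of $\pi$. Since $(1-s)a=sb$, the distance along
$\pi$ from $\pi(t)$ to $A(\pi)(s)$ is
\[ |a'-s(a'+b')|=|(1-s)(a'-a)-s(b'-b)|\le2(\ell-1)\delta. \]
Adding $|\tau(t)-\pi(t)|\le\delta$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:mean}
Algorithm~\ref{alg:mean} is an anonymous rule with factor $8\ell-3$ for both
$(1,\ell)$-center and $(1,\ell)$-median. It runs in $O(nm\log(nm))$ time and
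satisfies
\[ d_F(\mu(P),\mu(P'))\le\frac{8\ell-4}{n}\sum_{i=1}^n d_F(\tau_i,\tau_i'). \]
\end{theorem}

\begin{proof}
The two applications of $R_\ell$ contribute a factor of $2$ each to the displayed
bound, and Lemma~\ref{lem:arc} contributes $2\ell-1$. For $c\in\Delta_\ell$ we have
$\mu(c,\dots,c)=c$. Therefore
\[ d_F(\mu(P),c)\le\tfrac{8\ell-4}{n}\cost_1(P,c)\le(8\ell-4)\cost_\infty(P,c), \]
and the triangle inequality gives both factors. The mean $\bar\sigma$ has at most
$nm$ vertices and is computed by sweeping over the sorted breakpoints of its terms.
\end{proof}

A rule that need not be anonymous can simply rely on its first inputs.

\begin{theorem}\label{thm:dictator}
The rule $P\mapsto R_\ell(\tau_1)$ has factor $3$ for $(1,\ell)$-center. For
$r\le n$, the candidates $R_\ell(\tau_1),\dots,R_\ell(\tau_r)$ form a rule with $r$
pieces and factor $1+2n/r$ for $(1,\ell)$-median.
\end{theorem}

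\begin{proof}
For $c\in\Delta_\ell$, Theorem~\ref{thm:simp} gives
$d_F(R_\ell(\tau_a),c)\le2d_F(\tau_a,c)$. This is at most $2\cost_\infty(P,c)$ for
$a=1$, and at most $2\cost_1(P,c)/r$ for some $a\le r$. Now apply the triangle
inequality.
\end{proof}

\section{On combs and their phase}

We now construct the curves behind the lower bounds. Fix integers $\rho,r\ge1$ and
put $N=7\rho$.

\begin{definition}[comb]
For $x\in\R$, let $G_x:\R\to\R$ take the value $(N-|j-x|)_+$ at each integer $j$,
take the value $0$ at each $j+\frac12$, and be linear in between. The \emph{comb}
$\gamma_x\in\Delta$ is the curve traced by $G_x$ on
$[x-N-\frac12,x+N+\frac12]$. For $|j-x|<N$, its part over $[j-\frac12,j+\frac12]$ is
\emph{tooth} $j$.
\end{definition}

The function $G_x$ vanishes outside the teeth, and $G_{x+1}(s+1)=G_x(s)$. So
$\gamma_{x+1}=\gamma_x$. Moreover $\|G_x-G_0\|_\infty\le|x|$, and therefore
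\begin{equation}\label{eq:small}
d_F(\gamma_x,\gamma_0)\le\tfrac12\qquad\text{for all }x\in\R.
\end{equation}
As rules act on vectors, the loop has to close up for vectors as well.

\begin{lemma}\label{lem:lift}
There is a continuous map $g:\R\to[0,N]^{8N+5}$ with period $1$ such that $g(x)$
represents $\gamma_x$.
\end{lemma}

\begin{proof}
Choose a continuous nondecreasing function $\kappa:\R\to\R$ with $\kappa=0$ on
$[-\frac18,\frac18]$ and $\kappa(y+\frac12)=\kappa(y)+\frac12$. Let $g(x)$ have the
entries $G_x(\kappa(x+i/4))$ for $|i|\le4N+2$. This map is continuous and has
period $1$. Every multiple of $\frac12$ in $[x-N-\frac12,x+N+\frac12]$ is within
$\frac18$ of some $x+i/4$. Hence the nondecreasing sample times $\kappa(x+i/4)$
include the tip and both feet of every tooth.
\end{proof}

For vectors $q_1,\dots,q_r\in\R^{8N+5}$, let $\langle q_1,\dots,q_r\rangle$ denote
the vector $(-N,q_1,-N,q_2,\dots,-N,q_r,-N)$. It has $r(8N+6)+1\le63\rho r$
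entries. For $\lambda\in[1,\infty)^r$ and $x\in\R^r$, define the row of scaled combs
\[ \Gamma(\lambda,x)=\langle\lambda_1g(x_1),\dots,\lambda_rg(x_r)\rangle. \]
Let $\mathcal N$ be the set of pairs $(c,\lambda)\in\Delta\times[1,\infty)^r$ such
that $d_F(c,\Gamma(\lambda,x))<\rho$ for some $x$.

A curve $c$ can be matched to a comb in many ways that disagree on the numbering
of the teeth. We therefore define the phase from $c$ and $\lambda$ alone. For
$u<v$, a \emph{$(u,v)$-hill} of $c$ is a connected component of $\{t: c(t)>u\}$ on
which $c$ attains a value of at least $v$. Its \emph{height} is the maximum of $c$
on it.

\begin{definition}[phase]
Let $(c,\lambda)\in\mathcal N$ and $1\le a\le r$. Consider the $a$th
$(-\rho,\rho)$-hill of $c$. Let $h_1,h_2,\dots$ be the heights of the
$(\rho\lambda_a,3\rho\lambda_a)$-hills inside it, in order of time. The $a$th
\emph{phase} is
\[ \varphi_a(c,\lambda)=\frac{\sum_i i\,(h_i/\lambda_a-5\rho)_+}{\sum_i(h_i/\lambda_a-5\rho)_+}\bmod1\ \in\R/\Z. \]
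\end{definition}

\subsection{Properties of the phase}

\begin{lemma}\label{lem:phase}
\mbox{}
\begin{compactenum}[(i)]
\item The map $\varphi_a:\mathcal N\to\R/\Z$ is well defined and continuous.
\item Let $d=d_F(c,\Gamma(\lambda,x))$. If $d<\rho$ and $d<\lambda_a/4$, then
$\varphi_a(c,\lambda)$ is within $4d/\lambda_a$ of $x_a$ in $\R/\Z$.
\end{compactenum}
\end{lemma}

\begin{proof}
The sequence of hills and their heights do not depend on the parametrization. So
let $\Gamma=\Gamma(\lambda,x)$, and reparametrize $c$ such that
$\|c-\Gamma\|_\infty<\rho$.

We have $c>-\rho$ on each comb of $\Gamma$, and $c<-\rho$ at each separating vertex
$-N$. Values $c\ge\rho$ occur on every comb and nowhere else. Thus $c$ has exactly
$r$ hills of type $(-\rho,\rho)$. The $a$th of them contains the time interval of
the $a$th comb and meets no other comb. We restrict attention to it, and call its
$(\rho\lambda_a,3\rho\lambda_a)$-hills \emph{peaks}. Write $\tilde c=c/\lambda_a$
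and $\tilde\Gamma=\Gamma/\lambda_a$. Since $\lambda_a\ge1$, we still have
$\|\tilde c-\tilde\Gamma\|_\infty<\rho$.

Wherever $\tilde\Gamma\le0$ we have $\tilde c<\rho$, so every peak lies within one
tooth. Within a tooth, the times with $\tilde\Gamma>2\rho$ form an interval. On
this interval $\tilde c>\rho$, and it contains all times of the tooth with
$\tilde c\ge3\rho$. So a tooth contains at most one peak. Let $b_j$ be the maximum
of $\tilde c$ on tooth $j$. The tooth contains a peak exactly if $b_j\ge3\rho$, and
the height of that peak is $\lambda_ab_j$.

The teeth with $N-|j-x_a|\ge4\rho$ are consecutive, and each of them contains a
peak. All other teeth have $b_j<5\rho$. Consequently, over all peaks that
contribute to the phase, the number of the peak and the number of its tooth differ
by the same integer. We obtain
\begin{equation}\label{eq:phase}
\varphi_a(c,\lambda)=\frac{\sum_j j\,\omega_j}{\sum_j\omega_j}\bmod1,\qquad\text{where }\omega_j=(b_j-5\rho)_+.
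\end{equation}
The denominator is positive, since the tallest tooth has
$b_j>N-\frac12-\rho>5\rho$. If $(c',\lambda')$ is sufficiently close to
$(c,\lambda)$, then $c'$ can be parametrized to be uniformly close to $c$, and
hence within less than $\rho$ of $\Gamma(\lambda',x)$. The teeth of
$\Gamma(\lambda',x)$ occupy the same time intervals as those of $\Gamma$. So
\eqref{eq:phase} applies to $(c',\lambda')$ with nearly the same values $b_j$. This
proves (i).

For (ii), take any $\eta\in(d/\lambda_a,\frac14)$, and choose the parametrization
such that also $\|\tilde c-\tilde\Gamma\|_\infty\le\eta$. Then
$|\omega_j-u_j|\le\eta$ for $u_j=(2\rho-|j-x_a|)_+$. We have $\sum_ju_j=4\rho^2$
and $\sum_jj\,u_j=4\rho^2x_a$. Indeed, this is clear for integer $x_a$, and each
$u_j$ is affine in $x_a$ between consecutive integers. Both $u_j$ and $\omega_j$
vanish unless $|j-x_a|<2\rho+\frac14\le\frac94\rho$, which holds for at most
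$5\rho$ indices. At most $4\rho$ of the $u_j$ are positive. Hence
\[ \Bigl|\sum_j(j-x_a)\omega_j\Bigr|=\Bigl|\sum_j(j-x_a)(\omega_j-u_j)\Bigr|\le12\rho^2\eta,
\qquad \sum_j\omega_j\ge4\rho^2-4\rho\eta\ge3\rho^2. \]
By \eqref{eq:phase} the phase is within $4\eta$ of $x_a$. Let $\eta$ tend to
$d/\lambda_a$.
\end{proof}

\section{Hardness of continuous clustering}

Throughout this section $m\ge\ell$. All input vectors have at most $\ell$ entries
and are padded to length $m$ by repeating the last one. We begin with anonymous
rules, where one comb suffices.

\begin{theorem}\label{thm:anon}
For every $n\ge2$, every anonymous continuous rule for $(1,\ell)$-center or
$(1,\ell)$-median has factor $\alpha\ge\ell/32-3$.
\end{theorem}

\begin{proof}
We may assume $\ell\ge63$. Take $r=1$ and $\rho=\lfloor\ell/63\rfloor$. It suffices
to refute $\alpha<2\rho-1$. For a point $x$ of the torus $(\R/\Z)^n$, let
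$P(x)=(\Gamma(1,x_1),\dots,\Gamma(1,x_n))$. By \eqref{eq:small}, all these curves
are within $\frac12$ of $\Gamma(1,0)\in\Delta_\ell$. Under either objective, the
output is therefore within $\alpha/2$ of some input curve, and so within
$(\alpha+1)/2<\rho$ of $\Gamma(1,0)$. By Lemmas~\ref{lem:lift} and~\ref{lem:phase},
\[ F(x)=\varphi_1(\mu(P(x)),1) \]
is a continuous symmetric map $(\R/\Z)^n\to\R/\Z$. If all $x_i$ equal $y$, the
optimum is zero and the output is $\Gamma(1,y)$. Lemma~\ref{lem:phase}(ii) then
gives $F(y,\dots,y)=y$.

Thus $F$ maps the diagonal loop of the torus to a loop with winding number $1$. The
diagonal loop is homotopic to the concatenation of the $n$ coordinate loops based
at $0$. By symmetry, their images have a common winding number $w$. So $nw=1$,
which is impossible for $n\ge2$.
\end{proof}

Without anonymity, one input may carry the entire winding number, as in
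Theorem~\ref{thm:dictator}. A median, however, has to ignore a single outlier. The
next lemma contracts the diagonal loop while making only one input an outlier at a
time. It begins with a greatly enlarged comb, whose phase every good candidate must
reproduce. Let $D$ be the closed unit disk, and let $E:\R/\Z\to\partial D$ be the
standard parametrization of its boundary.

\begin{lemma}\label{lem:disk}
There are continuous maps $q_1,\dots,q_n:D\to\R^{8N+5}$ and $L:D\to[1,16\rho]$ with
the following properties. All vectors $q_i(z)$ begin and end with $0$, and
\begin{compactenum}[(i)]
\item if $z=E(x)$, then $L(z)=16\rho$ and $q_i(z)=L(z)g(x)$ for all $i$;
\item for every $z\in D$ there is an $x$ such that the distance
$d_F(q_i(z),L(z)\gamma_x)$ is at most $N$ for all $i$, and exceeds $\frac12$ for at
most one $i$.
\end{compactenum}
\end{lemma}

\begin{proof}
Property (i) prescribes a loop, parametrized by $x\in[0,1]$. We contract it to a
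point in three stages, which extends it to the disk. First we decrease $L$ from
$16\rho$ to $1$ and keep $q_i=Lg(x)$. Here all distances in (ii) are zero. From now
on $L=1$, and we verify (ii) with the comb $\gamma_0$.

Let $s_i(x)=\min\{(nx-i+1)_+,1\}$. In the second stage we put
$q_i=g((1-u)x+u\,s_i(x))$ and let $u$ increase from $0$ to $1$. The loop stays
closed because $g(0)=g(1)$, and all distances are at most $\frac12$ by
\eqref{eq:small}. For each $x$, at most one $s_i(x)$ is not an integer. So at the
end of this stage at most one $q_i$ differs from $g(0)$.

In the third stage we move every $q_i$ linearly to $g(0)$. Again at most one of
them differs from $g(0)$, and its entries stay in $[0,N]$.
\end{proof}

\begin{theorem}\label{thm:pieces}
Every rule with $r$ pieces for $(1,\ell)$-median on $n$ curves has factor
\[ \alpha\ge\frac{\min\{n,\ell\}}{63\,r}-2. \]
\end{theorem}

\begin{proof}
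We may assume $\ell\ge63r$. Let $\rho=\lfloor\ell/(63r)\rfloor$ and $K=n/2+rN$.
Since $n\rho/K\ge\min\{\rho,n/(14r)\}$, it suffices to refute $(\alpha+1)K<n\rho$.

For $z=(z_1,\dots,z_r)\in D^r$, let $P(z)$ be the input whose $i$th curve is
$\langle q_i(z_1),\dots,q_i(z_r)\rangle$, and let
$\lambda(z)=(L(z_1),\dots,L(z_r))$. For each $a$, choose $x_a$ for $z_a$ as in
Lemma~\ref{lem:disk}(ii). If $z_a\in\partial D$, choose it with $z_a=E(x_a)$. These
choices need not be continuous. Put $\Gamma_z=\Gamma(\lambda(z),x)\in\Delta_\ell$.
All but at most $r$ input curves are within $\frac12$ of $\Gamma_z$, and the others
are within $N$. Hence
\[ \opt^{(1)}_\ell(P(z))\le\cost_1(P(z),\Gamma_z)\le K. \]
As $\alpha K<n\rho-K$, the relatively open sets
\[ U_a=\bigl\{z\in D^r:\ P(z)\in O_a\text{ and }\cost_1\bigl(P(z),\mu_a(P(z))\bigr)<n\rho-K\bigr\} \]
cover $D^r$. Let $z\in U_a$ and $c=\mu_a(P(z))$. Summing the triangle inequality
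over the input curves gives
\[ n\,d_F(c,\Gamma_z)\le\cost_1(P(z),c)+K<n\rho. \]
So $(c,\lambda(z))\in\mathcal N$, and we can read off the $a$th phase of the $a$th
candidate. This defines a continuous map
\[ \theta_a:U_a\to\partial D,\qquad\theta_a(z)=E\bigl(\varphi_a(\mu_a(P(z)),\lambda(z))\bigr). \]
If $z_a\in\partial D$, then $L(z_a)=16\rho$, and Lemma~\ref{lem:phase}(ii) shows
that this phase is within $\frac14$ of $x_a$. Therefore
\begin{equation}\label{eq:antipode}
\theta_a(z)\ne-z_a\qquad\text{for all }z\in U_a\text{ with }z_a\in\partial D.
\end{equation}

Let $\psi_a(z)$ be the distance from $z$ to $D^r\setminus U_a$, or $1$ if that set
is empty. Then $\max_b\psi_b>0$ everywhere. Define $\Phi:D^r\to D^r$ by
\[ \Phi_a(z)=-\frac{\psi_a(z)}{\max_b\psi_b(z)}\,\theta_a(z)\quad\text{if }z\in U_a,
\qquad\Phi_a(z)=0\quad\text{otherwise}. \]
This map is continuous, because $\theta_a$ is bounded and $\psi_a$ vanishes outside
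$U_a$. By Brouwer's theorem it has a fixed point $z$. For an index $a$ that
maximizes $\psi_a(z)$, we get $z\in U_a$ and $z_a=-\theta_a(z)\in\partial D$. This
contradicts \eqref{eq:antipode}.
\end{proof}

Together with Theorems~\ref{thm:mean} and~\ref{thm:dictator}, we obtain the bounds
announced in the introduction.

\begin{corollary}
Let $n\ge2$ and $m\ge\ell$. The best factor of an anonymous continuous rule is
$\Theta(\ell)$ for both $(1,\ell)$-center and $(1,\ell)$-median. The best factor of
an arbitrary continuous rule for $(1,\ell)$-median is $\Theta(\min\{n,\ell\})$.
\end{corollary}

Both lower bounds hold for $(k,\ell)$-clustering, with $n-k+1$ in place of $n$, if
the set of centers has to be continuous in the Hausdorff metric. The proofs use a
bounded family of inputs and only examine solutions of bounded cost. Add $k-1$
constant curves that are sufficiently far from this family and from one another.
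Every such solution then spends one center on each added curve. The one remaining
center serves all original curves and varies continuously, so the proofs apply to
it.

\section{Continuous matchings}

Since simplification is free, it is natural to look for the source of the loss in
the alignment. Let $X$ be the set of pairs $(\tau,\pi)\in\R^m\times\R^m$ with
$d_F(\tau,\pi)>0$. A \emph{continuous matching rule with factor $\alpha$} assigns
to each pair in $X$ a matching of cost at most $\alpha\,d_F(\tau,\pi)$,
continuously with respect to the uniform norm on matchings. Pairs at distance zero
are excluded because they need not have a matching of cost zero. Let $m^\circ$ be
the largest odd integer with $m^\circ\le m$.

We first show that a pair of points that lies between two good matchings cannot be
too far apart.

\begin{lemma}\label{lem:lens}
Let $\tau$ have $m$ vertices, and let $f_0,f_1$ be matchings of cost at most
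$\delta$ for $\tau$ and $\pi$. If $f_0(t)\le s\le f_1(t)$, then
$|\tau(s)-\pi(t)|\le m^\circ\delta$.
\end{lemma}

\begin{proof}
Write $m^\circ=2b-1$. By symmetry, assume for a contradiction that
$\pi(t)-\tau(s)>(2b-1)\delta$. Then $f_0(t)<s<f_1(t)$. The increasing homeomorphism
$h=f_1\circ f_0^{-1}$ satisfies $\|\tau\circ h-\tau\|_\infty\le2\delta$, and so does
its inverse. For $i\in\Z$, put $p_{2i}=h^i(s)$ and $p_{2i-1}=h^i(f_0(t))$. Since
$p_{-1}<p_0<p_1=f_1(t)$, the whole sequence is strictly increasing. Starting from
$p_0$ and from $p_{\pm1}$, respectively, we get
\[ \tau(p_j)\le\tau(s)+|j|\delta\quad\text{for even }j,\qquad
\tau(p_j)\ge\pi(t)-|j|\delta\quad\text{for odd }j. \]
Consecutive indices $j,j'\in[-b,b]$ satisfy $|j|+|j'|\le2b-1$. Hence the $2b+1>m$
values $\tau(p_{-b}),\dots,\tau(p_b)$ alternate, which contradicts
Observation~\ref{obs:alt}.
\end{proof}

The extremal case of this argument is a two-sided version of the comb.

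\begin{lemma}\label{lem:match:lower}
No continuous matching rule has a factor $\alpha<m^\circ$.
\end{lemma}

\begin{proof}
The case $m=2$ is trivial. For larger even $m$, we use the construction for $m-1$
and repeat the last entry of every vector. The argument depends only on the order
of the time stamps. So let $m=2b+1\ge3$. Index the entries by $-b,\dots,b$, and let
$t_j$ be the time of entry $j$. Fix the vectors
\[ \tau_j=(-1)^j(m-2|j|),\qquad v=-\tau. \]
Then $|v_{j+1}-\tau_j|=2$ for $-b\le j<b$, and $|v_j-\tau_j|=2$ for $j=\pm b$. We
continuously deform a curve $\pi$ together with a marked time $t$, starting from
$\pi=v$ and $t=t_0$.

In the first stage, for $j=-b,\dots,b-1$ in turn, we move entry $j$ linearly from
$v_j$ to $v_{j+1}$. Just before entry $0$ moves, entries $-1$ and $0$ both equal
$-m$, and we slide $t$ from $t_0$ to $t_{-1}$. Thus $\pi(t)=-m$ throughout. During
the first move, the vectors $(\tau_{-b},\tau_{-b},\dots,\tau_b)$ and
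$(\pi_{-b},v_{-b+1},\dots,v_b,v_b)$ differ by at most $2$ in each entry, so
$d_F(\tau,\pi)\le2$. The later moves do not change $\pi$ as an element of $\Delta$.
The stage ends with $v'=(v_{-b+1},\dots,v_b,v_b)$, and $\|v'-\tau\|_\infty=2$.

In the second stage, $\pi=(1-u)v'+u\tau$, where $u$ increases through $[0,1)$, and
$t=t_{-1}$. Setting $u=0$ during the first stage, we have at all times
\[ d_F(\tau,\pi)=2(1-u)>0,\qquad\tau(t_0)-\pi(t)=2m-2u\ge m\,d_F(\tau,\pi). \]
Here the lower bound on the distance follows from $\max\tau=m$ and
$\max\pi\le m-2(1-u)$.

Let $f$ be the matching chosen by a rule with factor $\alpha<m$. The display shows
that $f(t)\ne t_0$ at all times. We may assume $f(t)>t_0$ at the start. Otherwise we
use the mirror image of the deformation, which is possible because $\tau$ and $v$
are palindromes. By continuity, $f(t_{-1})>t_0$ throughout the second stage. As
$u\to1$, the cost of $f$ tends to zero, and so $\tau(f(t_j))\to\tau_j$ for every
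$j$. For $u$ close to $1$, the $b+2$ values $\tau(f(t_{-1})),\dots,\tau(f(t_b))$
therefore alternate. They all lie on the part of $\tau$ from $t_0$ on, which has
only $b+1$ vertices. This contradicts Observation~\ref{obs:alt}.
\end{proof}

\begin{theorem}\label{thm:match}
The infimum of the factors of continuous matching rules for time series with $m$
vertices is exactly $m^\circ$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:match:lower} gives the lower bound. Fix $\eps>0$. For a matching
$f$, let $V_f\subseteq X$ be the set of pairs for which $f$ has cost less than
$(1+\eps)d_F(\tau,\pi)$. These sets form an open cover of $X$. Take a locally finite
partition of unity $(\psi_i)$ such that $\psi_i$ is supported in $V_{f_i}$, and
assign to a pair the function $f=\sum_i\psi_i(\tau,\pi)f_i$. This is an increasing
homeomorphism, and it depends continuously on the pair. For each $t$, the value
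$f(t)$ lies between $f_i(t)$ and $f_j(t)$ for two indices with
$\psi_i(\tau,\pi),\psi_j(\tau,\pi)>0$. By Lemma~\ref{lem:lens}, the cost of $f$ is
at most $(1+\eps)\,m^\circ d_F(\tau,\pi)$.
\end{proof}

\end{document}
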